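\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathdots}
\usepackage{paralist}
\usepackage{titlesec}
\titleformat{\section}[hang]{\scshape\filcenter}{\thesection. }{0pt}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Gl}{\mathbf{Gl}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the canonical forms for diagonalizable
perplectic and symplectic normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be one of the matrices
\[
R_n=\left[\begin{smallmatrix}&&1\\&\iddots&\\1&&\end{smallmatrix}\right]
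\quad\text{and}\quad
J_{2m}=\left[\begin{smallmatrix}&I_m\\-I_m&\end{smallmatrix}\right],
\]
and let $A$ be a diagonalizable complex matrix that is $B$-normal, which means
that it commutes with $B^{-1}A^HB$. De la Cruz and Saltenberger proved that a
$B$-unitary similarity brings $A$ to $X$-form if $B=R_n$, and to
four-diagonal-form if $B=J_{2m}$. We obtain both theorems from one short
induction, which splits off one or two eigenvectors at a time and never
examines an eigenvalue. We also give a short, self-contained proof that the
matrices admitting these forms include an open and dense subset of the
$B$-normal matrices.
\end{abstract}

\section{Introduction}\label{s:intro}

A nonsingular complex $n\times n$ matrix $B=\pm B^H$ equips $\CC^n$ with the
scalar product $[x,y]=x^HBy$, which need not be definite. The adjoint of a
matrix $A$ for this product is $A^\star=B^{-1}A^HB$, and one calls $A$
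\begin{compactenum}[(a)]
\item $B$-selfadjoint if $A^\star=A$,
\item $B$-skewadjoint if $A^\star=-A$,
\item $B$-unitary if $A^\star A=I_n$, or equivalently $A^HBA=B$,
\item $B$-normal if $AA^\star=A^\star A$.
\end{compactenum}
The last class contains the other three. We refer to \cite{GLR} for the general
theory. The two cases of interest here are
\[
R_n=\begin{bmatrix}&&1\\&\iddots&\\1&&\end{bmatrix}
\qquad\text{and}\qquad
J_{2m}=\begin{bmatrix}&I_m\\-I_m&\end{bmatrix},
\]
where the $B$-unitary matrices are known as \emph{perplectic} and
\emph{symplectic}, respectively.

An $n\times n$ matrix $[a_{jk}]$ is in \emph{$X$-form} if $a_{jk}=0$ unless
$k=j$ or $k=n+1-j$. A $2m\times 2m$ matrix is in \emph{four-diagonal-form} if
$a_{jk}=0$ unless $|j-k|\in\{0,m\}$. The main theorem of de la Cruz and
Saltenberger \cite[Thm.\,5]{CS} says that every diagonalizable $R_n$-normal
matrix is perplectically similar to a matrix in $X$-form. They deduce that
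every diagonalizable $J_{2m}$-normal matrix is symplectically similar to one in
four-diagonal-form, and they show that both forms are generic. As in \cite{CS},
the word ``canonical'' refers to the zero pattern and carries no claim of
uniqueness.

The proof in \cite{CS} writes $A$ in terms of two commuting $R_n$-selfadjoint
matrices. It removes the nonreal eigenvalues of the first, then those of the
second, and finally treats the remaining pair with real spectra by a separate
argument \cite[Thms.\,2--4]{CS}. A second route starts from a lemma of Gohberg
and Reichstein \cite[Lem.\,1]{GR}: for Hermitian $B$, every $B$-normal operator
is an orthogonal sum of operators with one or two distinct eigenvalues. On
either route one sorts the eigenvalues, determines which spectral subspaces are
orthogonal, and normalizes the scalar product on each kind of summand.
Saltenberger's criteria for structure-preserving diagonalization
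\cite[Sec.\,4]{Sa} are proved along the same lines. Canonical forms are also
known when $A^\star$ is a polynomial in $A$ \cite{Me}, but that hypothesis
fails already for the $R_3$-normal matrix $\diag(0,0,1)$.

The purpose of this note is to show that the spectral analysis can be omitted.
Take \emph{any} basis of common eigenvectors of $A$ and $A^\star$. One or two of
its members span a nondegenerate subspace, simply because the Gram matrix is
nonsingular. The orthogonal complement of this subspace is again invariant
under $A$ and $A^\star$, so induction applies. This requires no pairing of
eigenvalues, no multiplicities and no orthogonality relations between
eigenspaces. The only normalization in the induction is the rescaling of a
single vector.

The theorems are those of \cite{CS}, and the individual devices are familiar.
The choice between a line and a plane is the classical step in the reduction of
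a Hermitian form, known in numerical analysis as the choice between a
$1\times1$ and a $2\times2$ pivot \cite{BP}. Splitting off a nonneutral common
eigenvector is the usual proof of the spectral theorem; for indefinite products
it occurs, for example, in the proof of \cite[Prop.\,2.1]{HS}. The way we merge
two lines into a plane is the $2\times2$ case of the transformation in
\cite[Lem.\,6]{CS}. Our contribution is the observation that these devices
alone prove the whole theorem.

Section~\ref{s:basics} fixes notation and recalls three textbook facts.
Section~\ref{s:perp} contains the proof of the main theorem
(Theorem~\ref{thm:X}). In Section~\ref{ss:generic} we prove genericity without
quoting the density theorems of \cite{CS2}, on which \cite{CS} relies. The
symplectic case is treated in Section~\ref{s:symp}, and Section~\ref{s:conc}
concludes.

\section{Basic definitions and notation}\label{s:basics}

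We write $\MM_n(\CC)$ for the complex $n\times n$ matrices and $\Gl_n(\CC)$ for
the nonsingular ones. Replacing $B$ by $iB$ changes neither the adjoint nor the
classes (a)--(d). We therefore assume from now on that $B=B^H\in\Gl_n(\CC)$.
The map $A\mapsto A^\star$ is then a conjugate-linear involution that reverses
products, and
\begin{equation}\label{eq:adjoint}
[Ax,y]=[x,A^\star y],\qquad [A^\star x,y]=[x,Ay].
\end{equation}

Orthogonality always refers to $[\cdot,\cdot]$. The \emph{Gram matrix} of the
columns $t_1,\dots,t_r$ of a matrix $T$ is $T^HBT$; its entries are
$[t_j,t_k]$. A subspace is \emph{nondegenerate} if none of its nonzero vectors
is orthogonal to all of it, or equivalently if its bases have nonsingular Gram
matrices. A vector $x$ is \emph{neutral} if $[x,x]=0$. A \emph{hyperbolic pair}
consists of neutral vectors $u,v$ with $[u,v]=1$, so its Gram matrix is $R_2$.
The span of such a pair is a \emph{hyperbolic plane}. The \emph{signature}
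$\sig B$ is the number of positive eigenvalues of $B$ minus the number of
negative ones, counted with multiplicity.

The proof of the main theorem uses only the following facts; see
\cite[Ch.\,2]{GLR} and \cite[Secs.\,1.3, 4.5]{HJ}.
\begin{enumerate}
\item[(F1)] \emph{If $W\subseteq V$ are nondegenerate subspaces, then
$W'=\{x\in V:[x,W]=0\}$ is nondegenerate and $V=W\oplus W'$.} Indeed,
$W\cap W'=0$ and $\dim W'\ge\dim V-\dim W$. A vector of $W'$ that is orthogonal
to $W'$ is therefore orthogonal to $V$.
\item[(F2)] \emph{A subspace invariant under two commuting diagonalizable
matrices has a basis of common eigenvectors.} Indeed, diagonalizability passes
to invariant subspaces, and each eigenspace of the first matrix is invariant
under the second.
\item[(F3)] \emph{The Gram matrix of every basis of $\CC^n$ has signature
$\sig B$.} This is Sylvester's law of inertia.
\end{enumerate}

\section{The canonical form for $R_n$-normal matrices}\label{s:perp}

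The main theorem needs one auxiliary result.

\begin{lemma}\label{lem:planes}
Let $B=B^H\in\Gl_n(\CC)$, and let $A\in\MM_n(\CC)$ be diagonalizable and
$B$-normal. Then $\CC^n$ is an orthogonal direct sum of $A$-invariant
hyperbolic planes and of $\lvert\sig B\rvert$ $A$-invariant lines. Each line is
spanned by a vector $w$ with $[w,w]=\pm1$, the sign being that of $\sig B$.
\end{lemma}

\begin{proof}
\emph{Splitting.} We claim that every nondegenerate subspace $V$ invariant
under $A$ and $A^\star$ is an orthogonal direct sum of $A$-invariant
nondegenerate lines and $A$-invariant hyperbolic planes. We use induction on
$\dim V$, the case $V=0$ being trivial. The matrix $A^\star$ is similar to
$A^H$, hence diagonalizable. By (F2), $V$ has a basis of common eigenvectors of
$A$ and $A^\star$.
\begin{compactitem}
\item If some basis vector $e$ is not neutral, rescale it so that $[e,e]=\pm1$,
and put $W=\spann(e)$.
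\item If all basis vectors are neutral, let $u$ be one of them. As $V$ is
nondegenerate, another one, $v$, has $[u,v]\ne0$. Rescale $v$ so that
$[u,v]=1$, and let $W$ be the hyperbolic plane $\spann(u,v)$.
\end{compactitem}
In both cases $W$ is nondegenerate and invariant under $A$ and $A^\star$. By
(F1) and \eqref{eq:adjoint}, so is its orthogonal complement $W'$ in $V$. The
induction hypothesis applies to $W'$, and the claim follows.

\emph{Merging.} Apply the claim to $V=\CC^n$. Suppose that two of the lines are
spanned by vectors $e$ and $f$ with $[e,e]=1$ and $[f,f]=-1$. Then
\begin{equation}\label{eq:merge}
u=\frac{e+f}{\sqrt2},\qquad v=\frac{e-f}{\sqrt2}
\end{equation}
is a hyperbolic pair, so we may replace the two lines by their sum, an
$A$-invariant hyperbolic plane. Repeat this until the remaining $d\ge0$ lines
all have the same sign $\varepsilon=\pm1$. Now $\CC^n$ has a basis with Gram
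matrix $R_2\oplus\dots\oplus R_2\oplus\varepsilon I_d$. Since $\sig R_2=0$,
(F3) gives $\varepsilon d=\sig B$.
\end{proof}

It remains to list the basis vectors in the right order.

\begin{theorem}[{\cite[Thm.\,5]{CS}}]\label{thm:X}
For every diagonalizable $R_n$-normal matrix $A\in\MM_n(\CC)$ there is a
perplectic matrix $P$ such that $P^\star AP=P^{-1}AP$ is in $X$-form.
\end{theorem}

\begin{proof}
The signature of $R_n$ is $0$ for even $n$ and $1$ for odd $n$.
Lemma~\ref{lem:planes} thus provides hyperbolic pairs $u_j,v_j$ for
$1\le j\le k=\lfloor n/2\rfloor$ and, if $n$ is odd, a vector $w$ with
$[w,w]=1$. They span mutually orthogonal $A$-invariant subspaces. Put
\[
P=\begin{bmatrix}u_1&\cdots&u_k&w&v_k&\cdots&v_1\end{bmatrix},
\]
omitting $w$ if $n$ is even. The Gram matrix of the columns is
$P^HR_nP=R_n$, so $P$ is perplectic. For each $j$, the columns $j$ and $n+1-j$
span an $A$-invariant subspace. This says precisely that $P^{-1}AP$ is in
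$X$-form.
\end{proof}

\begin{remark}
The entries of the $X$-form can be read off. On a plane obtained by splitting,
$A$ is diagonal in the basis $u,v$. On a plane obtained by merging, with
$Ae=\alpha e$ and $Af=\beta f$, the matrix of $A$ in the basis \eqref{eq:merge}
is
\[
\frac12\begin{bmatrix}\alpha+\beta&\alpha-\beta\\
\alpha-\beta&\alpha+\beta\end{bmatrix}.
\]
If the planes of the first kind are numbered first, then
$P^{-1}AP=D_1\oplus Y\oplus D_2$. Here $D_1$ and $D_2$ are diagonal of equal
size, and $Y$ is in $X$-form and symmetric about both diagonals. So we also
recover the finer shape that appears in the proof of \cite[Thm.\,5]{CS}.
\end{remark}

\subsection{Genericity of the $X$-form}\label{ss:generic}

In \cite{CS}, a $B$-normal matrix is first approximated by a diagonalizable
one, by an appeal to \cite{CS2}. The $X$-form is then used to separate the
eigenvalues. We reach distinct eigenvalues directly.

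The idea of passing through a matrix with a cyclic vector comes from the
standard proof of the Motzkin--Taussky theorem on commuting pairs
\cite{MT,Gu}. It is also used in \cite{CS2}, as are the discriminant and the
Cayley transform. There it is combined with the canonical form of a
$B$-selfadjoint matrix \cite[Thm.\,5.1.1]{GLR}. We replace that theorem by the
following instance of the fact that a real form of a complex vector space is
Zariski dense.

\begin{lemma}\label{lem:real}
Let $L\subseteq\MM_n(\CC)$ be a complex subspace closed under
$X\mapsto X^\star$. Let $p$ be a polynomial in the matrix entries that does not
vanish identically on $L$. Then every $B$-selfadjoint matrix in $L$ is a limit
of $B$-selfadjoint matrices $X\in L$ with $p(X)\neq0$.
\end{lemma}

\begin{proof}
Every $X\in L$ can be written as
\begin{equation}\label{eq:parts}
X=S+iK,\qquad S=\frac{X+X^\star}{2},\quad K=\frac{X-X^\star}{2i},
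\end{equation}
where $S,K\in L$ are $B$-selfadjoint. Hence a real basis $E_1,\dots,E_r$ of the
$B$-selfadjoint matrices in $L$ spans $L$ over $\CC$. It follows that
$p(t_1E_1+\dots+t_rE_r)$ is a nonzero polynomial in $t_1,\dots,t_r$. Such a
polynomial cannot vanish on a nonempty open subset of $\RR^r$.
\end{proof}

Let $\Delta(X)$ be the discriminant of the characteristic polynomial of $X$. It
is a polynomial in the entries of $X$, and it is nonzero exactly when $X$ has
$n$ distinct eigenvalues. Sets of matrices carry the topology induced by
$\MM_n(\CC)$.

\begin{theorem}[{cf.\ \cite[Thms.\,6, 9]{CS} and \cite[Sec.\,3]{CS2}}]
\label{thm:dense}
Let $B=B^H\in\Gl_n(\CC)$. In each of the classes of $B$-selfadjoint,
$B$-skewadjoint, $B$-unitary and $B$-normal matrices, those with $n$ distinct
eigenvalues form an open and dense subset.
\end{theorem}

\begin{proof}
The condition $\Delta\neq0$ is open, so only density needs proof.

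\emph{Normal matrices.} Write $A=S+iK$ as in \eqref{eq:parts}. Since
$AA^\star-A^\star A=2i(KS-SK)$, normality means that $S$ lies in
$L=\{X:XK=KX\}$. This subspace is closed under $\star$. It contains a matrix
with a cyclic vector $z$: in a Jordan basis for $K$, add scalars to the Jordan
blocks so that no two blocks have the same eigenvalue. Apply
Lemma~\ref{lem:real} to $L$ and
\[
p(X)=\det\begin{bmatrix}z&Xz&\cdots&X^{n-1}z\end{bmatrix}.
\]
It shows that $S$ is a limit of $B$-selfadjoint matrices $S'\in L$ with cyclic
vector $z$. Each $S'+iK$ is $B$-normal, so we may assume that $z$ is cyclic for
$S$ itself.

Then $Az=g(S)z$ for some polynomial $g$. As $A$ commutes with $S$, the matrices
$A$ and $g(S)$ agree on all vectors $S^jz$, so $A=g(S)$. By adding the
characteristic polynomial of $S$ if necessary, we make $g$ nonconstant. Then
$\Delta(g(X))\neq0$ for a suitable diagonal matrix $X$. Lemma~\ref{lem:real},
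now applied to the whole space $\MM_n(\CC)$, gives $B$-selfadjoint matrices
$X_j\to S$ with $\Delta(g(X_j))\neq0$. The matrices $g(X_j)$ tend to $A$. They
are $B$-normal, because $g(X_j)^\star$ is again a polynomial in $X_j$.

\emph{Selfadjoint and skewadjoint matrices.} For the first class, apply
Lemma~\ref{lem:real} with $L=\MM_n(\CC)$ and $p=\Delta$. For the second,
multiply by $i$.

\emph{Unitary matrices.} Let $A^\star=A^{-1}$. After multiplying $A$ by a
scalar of modulus one, we may assume that $I_n-A$ is nonsingular. Put
$S=i(I_n+A)(I_n-A)^{-1}$. Then $S^\star=S$, the matrix
$S+iI_n=2i(I_n-A)^{-1}$ is nonsingular, and $A=c(S)$ for $c(t)=(t-i)/(t+i)$.
Choose $B$-selfadjoint matrices $X_j\to S$ with distinct eigenvalues. For large
$j$, the matrix $X_j+iI_n$ and its adjoint $X_j-iI_n$ are nonsingular. Then
$c(X_j)^\star=c(X_j)^{-1}$ and $c(X_j)\to A$. The eigenvalues of $c(X_j)$ are
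distinct because $c$ is injective.
\end{proof}

A matrix with distinct eigenvalues is diagonalizable, so Theorems~\ref{thm:X}
and~\ref{thm:dense} have the following consequence.

\begin{corollary}\label{cor:generic}
In each of the classes of $R_n$-selfadjoint, $R_n$-skewadjoint, perplectic and
$R_n$-normal matrices, the set of matrices that are perplectically similar to
an $X$-form contains an open and dense subset. Its complement in the class is
therefore nowhere dense.
\end{corollary}

\begin{remark}\label{rem:open}
Corollary~\ref{cor:generic} is genericity in the sense announced in the
abstract of \cite{CS} and proved there. The wording of \cite[Thm.\,7]{CS} goes
further and calls the set itself open. This is false for $n\ge3$. The nilpotent
Jordan block $N$ of order $n$ is $R_n$-selfadjoint. For real $t\ne0$, the
matrices $tN$, $itN$ and $\exp(itN)$ are therefore $R_n$-selfadjoint,
$R_n$-skewadjoint and perplectic, respectively, and each has a single Jordan
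block. None of them is similar to an $X$-form, since an $X$-form is permutation
similar to a direct sum of blocks of order at most two. Yet as $t\to0$ they
tend to $0$, $0$ and $I_n$, which are in $X$-form.
\end{remark}

\section{The generic canonical form for $J_{2m}$-normal matrices}
\label{s:symp}

In this section $n=2m$ and $B=iJ_{2m}$. This matrix is Hermitian and defines
the same four classes as $J_{2m}$. Its signature is $0$, since $B^2=I_n$ and
$B$ has trace zero. The four-diagonal-form comes from the same lemma as the
$X$-form, with the vectors listed in a different order.

\begin{theorem}[{\cite[Thm.\,8]{CS}}]\label{thm:four}
For every diagonalizable $J_{2m}$-normal matrix $A\in\MM_{2m}(\CC)$ there is a
symplectic matrix $Q$ such that $Q^{-1}AQ$ is in four-diagonal-form.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:planes} provides hyperbolic pairs $u_j,v_j$, $1\le j\le m$, that
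span mutually orthogonal $A$-invariant planes. Put
\[
Q=\begin{bmatrix}u_1&\cdots&u_m&iv_1&\cdots&iv_m\end{bmatrix}.
\]
The skew-Hermitian matrix $Q^HJ_{2m}Q$ has zero $m\times m$ diagonal blocks.
Its upper right block has the entries
$u_j^HJ_{2m}(iv_k)=[u_j,v_k]=\delta_{jk}$. Hence $Q^HJ_{2m}Q=J_{2m}$. For each
$j\le m$, the columns $j$ and $m+j$ of $Q$ span an $A$-invariant plane, so
$Q^{-1}AQ$ is in four-diagonal-form.
\end{proof}

Together with Theorem~\ref{thm:dense}, this yields genericity in the symplectic
case.

\begin{corollary}
In each of the classes of $J_{2m}$-selfadjoint, $J_{2m}$-skewadjoint,
symplectic and $J_{2m}$-normal matrices, the set of matrices that are
symplectically similar to a four-diagonal-form contains an open and dense
subset. Its complement in the class is therefore nowhere dense.
\end{corollary}

For $m\ge2$, the wording of \cite[Thm.\,10]{CS} needs the same correction as in
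Remark~\ref{rem:open}. Indeed, $T=I_m\oplus(-iR_m)$ satisfies $T^HBT=R_{2m}$,
so $TNT^{-1}$ is $J_{2m}$-selfadjoint and can take the place of $N$.

\section{Conclusion}\label{s:conc}

For a diagonalizable matrix that is normal with respect to a nondegenerate
Hermitian form, an induction on common eigenvectors splits the space into
orthogonal invariant lines and hyperbolic planes. Lines of opposite signs
combine into further hyperbolic planes. The $X$-form for $R_n$ and the
four-diagonal-form for $J_{2m}$ are two ways of listing the resulting basis.
The density of matrices with distinct eigenvalues, which makes both forms
generic, can be proved separately and needs no structured canonical form.

\end{document}
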